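# On the Exact Conversion of Pointwise State Constraints to Box Constraints

Claude

*Autonomous unpublished manuscript*

**Summary.** For $s>0$, the cone of nonnegative functions in $H^s(\mathbb R^N)$ is shown to be a bounded linear image of the nonnegative cone of an $L^2$-space if and only if $N/2<s<5/2$. This is applied to a semilinear elliptic problem with distributed $L^2$-control, pure state constraints and no control bounds. For $N\le3$, an affine substitution converts it locally to a box-constrained problem in $L^2$, without regularization and with the same local solutions and stationary points. Here the bounds are strictly separated and belong to the state space near the active set, and either the domain is smooth or rectangular, or the active set is interior. For $N\ge4$, no such substitution exists if the active set has an interior point.

**Key words:** Semilinear elliptic equation, pointwise state constraints, box constraints, regular multipliers, positive cone of a Sobolev space

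**AMS subject classifications.** 49K20, 46E35, 42B25

## 1 Introduction

We study the optimal control problem

$$
(\mathrm P)\quad\left\{\begin{array}{ll}
\text{minimize}& J(y,u):=\dfrac12\displaystyle\int_\Omega(y-y_d)^2dx+\dfrac\kappa2\int_\Omega u^2dx\\[2mm]
\text{subject to}&-\Delta y+\alpha y+d(y)=u\ \text{ in }\Omega,\qquad \partial_\nu y+\beta y=0\ \text{ on }\Gamma,\\[1mm]
\text{and}& y_a\le y\le y_b\ \text{ in }\Omega
\end{array}\right.
$$

in a bounded Lipschitz domain $\Omega\subset\mathbb R^N$, $N\ge2$, with boundary $\Gamma$. The constants satisfy $\kappa>0$, $\alpha,\beta\ge0$ and $\alpha+\beta>0$. We assume that $y_d\in L^2(\Omega)$, that $d\in C^2(\mathbb R)$ is nondecreasing, and that $y_a<y_b$ are continuous on $\bar\Omega$.

The Lagrange multipliers of (P) are in general measures, see Casas [2], so that complementarity cannot be written as a pointwise projection formula. This separates state constraints from control constraints, also in computations; see the recent study of active set methods by Papadopoulos and Hintermüller [11].

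Meyer and Tröltzsch [10] considered the mixed constraint $y_a\le\lambda u+y\le y_b$ with $\lambda\ne0$. Taking $v=\lambda u+y$ as the unknown, they converted their problem locally to one with box constraints in $L^2$. For $\lambda=0$, this substitution breaks down. Later work has therefore used it as an approximation and analyzed the limit $\lambda\to0$, see Cherednichenko and Rösch [4], Hinze and Meyer [8], and Krumbiegel, Neitzel and Rösch [9]. Squared slack variables are another classical substitution, but the resulting control need not be square integrable, see Trélat and Mortari [16].

We ask whether a different substitution converts (P) itself, with no regularization error. The question reduces to one about Sobolev spaces, which we answer for every $s>0$ (Theorem 4):

*A bounded linear operator mapping the nonnegative cone of some $L^2$-space onto the nonnegative cone of $H^s(\mathbb R^N)$ exists if and only if*
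$$
N/2<s<5/2. \tag{1}
$$

In this range the operator is explicit. Every nonnegative $w\in H^s(\mathbb R^N)$ has the form

$$
w=\sum_{j=0}^\infty2^{-js}\,\varphi_j*v_j,\qquad v_j\ge0,\qquad \sum_j\|v_j\|_{L^2}^2\le c\,\|w\|_{H^s}^2,
$$

with fixed nonnegative mollifiers $\varphi_j$ of width comparable to $2^{-j}$.

Problem (P) corresponds to $s=2$. For $N\le3$, we obtain a local conversion that preserves local solutions and stationary points in both directions (Theorems 5 and 6). It requires bounds that belong to the state space near the active set. If the active set meets $\Gamma$, the domain must be smooth or rectangular. For $N\ge4$, an affine conversion is impossible whenever the active set has an interior point (Theorem 7).

Sums of the above type are a standard tool of potential theory, see Adams and Hedberg [1, Chapter 4]. They represent Sobolev functions if the $v_j$ may change sign, and they give majorants if $v_j\ge0$. We need equality and nonnegativity together. The closest results known to us are Tai's multilevel constraint decompositions for second-order problems [15] and Park's two-level positivity-preserving interpolation for fourth-order problems [12]. Their stability constants depend on the number of levels or on the ratio of mesh sizes. In finite dimensions, representations of convex sets as linear images are studied under the name of lifts [7]. We are not aware of an earlier proof of either implication in (1).

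*Remark 1.* Our substitution is not injective. The second derivative of the converted objective therefore has a kernel, and we do not claim an analogue of the second-order conditions in [10].

## 2 Standard results

We use the state space
$$
Y=\{y\in H^1(\Omega):\ \Delta y\in L^2(\Omega),\ \partial_\nu y+\beta y=0\},\qquad \|y\|_Y=\|-\Delta y+\alpha y\|_{L^2(\Omega)},
$$
where the boundary condition is understood weakly. It is isometric to $L^2(\Omega)$ and embeds in $H^2_{\rm loc}(\Omega)$. The set of feasible states is
$$
K=\{y\in Y:\ y_a\le y\le y_b\}.
$$
For $N\le3$, the space $Y$ embeds in $C(\bar\Omega)$, and $y\mapsto-\Delta y+\alpha y+d(y)$ is a $C^2$-diffeomorphism from $Y$ onto $L^2(\Omega)$, cf. [17, Chapter 4]. Then (P) amounts to minimizing the $C^2$-functional
$$
f(y):=J\big(y,-\Delta y+\alpha y+d(y)\big)
$$
over $K$. Local optimality refers to the norm of $Y$ or, equivalently, to the $L^2$-norm of the controls.

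We call $\Omega$ *regular* if it has a $C^\infty$-boundary or is a product of intervals. In this case $Y\subset H^2(\Omega)$. A *cut-off function* is a smooth function on $\bar\Omega$ with values in $[0,1]$ and zero normal derivative. Multiplication by a smooth function with zero normal derivative is bounded in $Y$. In a regular domain, every open cover of $\bar\Omega$ admits a partition of unity by cut-off functions.

All measure spaces $Z$ are $\sigma$-finite. A *box* is a set $\{v\in L^2(Z):v_a\le v\le v_b\}$ with measurable, possibly infinite bounds. The nonnegative cone of a function space $W$ is denoted by $W_+$.

**Definition 1.** *A conversion of $W_+$ is a bounded linear operator $B:L^2(Z)\to W$ with $B(L^2(Z)_+)=W_+$. It is called exact if, in addition,*

*(a) every $w\in W_+$ has a preimage $v\ge0$ with $\|v\|\le c\|w\|_W$, and*

*(b) the map $B:L^2(Z)_+\to W_+$ is open in the relative topologies.*

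We write $\|\cdot\|$ for $L^2$-norms and $\|\cdot\|_s$ for $H^s$-norms. Moreover, $\mathbb T^N=\mathbb R^N/\mathbb Z^N$, $\langle\omega\rangle=1+|\omega|$ and $h_j=2^{-j}$. Distances between points are taken in the maximum norm, and $Q(x,r)$ is the closed cube with center $x$ and radius $r$.

Let $\pi_j$ be the uniform probability density on $Q(0,h_j)$, and set
$$
A_jg=\pi_j*g,\qquad \varphi_j=\pi_j*\pi_{j+1}*\pi_{j+2}*\cdots .
$$
Up to scaling, $\varphi_j$ is a tensor product of Rvachev's function [14]. It is a smooth, even probability density that is positive precisely in the interior of $Q(0,2h_j)$. Furthermore,
$$
\varphi_j=h_j^{-N}\varphi_0(\cdot/h_j),\qquad \varphi_j=\varphi_{j+1}*\pi_j. \tag{2}
$$
For $v=(v_j)\in L^2(\mathbb R^N\times\mathbb N_0)$, we define
$$
Bv=\sum_{j=0}^\infty h_j^s\,\varphi_j*v_j. \tag{3}
$$

**Lemma 1.** *Let $s>0$.*

*(i) The operator (3) is bounded with values in $H^s(\mathbb R^N)$.*

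*(ii) If the Fourier transform of $g\in L^2(\mathbb R^N)$ is supported in $|\omega|\le2^{l+1}$, then*
$$
\Big\|\max_{Q(\cdot,r)}|g|\Big\|\le c\,(1+2^lr)^{N/2}\|g\|.
$$

*(iii) Let $\psi$ be smooth with compact support in $(-\frac12,\frac12)^N$, and identify this cube with $\mathbb T^N$. Then*
$$
\Big\|\sum_{l\ge0}t_l\,\psi(2^l\cdot)\Big\|_s^2\le c\sum_{l\ge0}t_l^2\,2^{(2s-N)l}.
$$

*Proof:* The rapid decay of $\hat\varphi_0$ gives $\sum_jh_j^{2s}|\hat\varphi_0(h_j\omega)|^2\le c\langle\omega\rangle^{-2s}$. Hence (i) follows from the Cauchy–Schwarz inequality.

For (ii), Sobolev's inequality on cubes of radius $2^{-l}$ yields
$$
\max_{Q(x,r)}|g|^2\le c\,2^{lN}\sum_{k=0}^N4^{-lk}\int_{Q(x,r+2^{-l})}|D^kg|^2 .
$$
We integrate over $x$ and use $\|D^kg\|\le c2^{lk}\|g\|$.

In (iii), the Fourier coefficient at $\omega$, multiplied by $\langle\omega\rangle^s$, is bounded by $c\sum_l|t_l|2^{(s-N)l}\vartheta(2^{-l}\langle\omega\rangle)$, where $\vartheta(r)=r^s(1+r)^{-s-N-1}$. The sum of $\vartheta(2^{-l}\langle\omega\rangle)$ over $l$ is bounded, and its sum over $\omega$ is at most $c2^{lN}$. The Cauchy–Schwarz inequality completes the proof. $\square$

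## 3 Existence of an exact conversion

Throughout this section, we assume (1). We fix a nonnegative $w\in H^s(\mathbb R^N)$, which is then bounded and Hölder continuous. Constants do not depend on $w$.

By (2), any functions $a_j$ satisfy
$$
\varphi_{j+1}*a_{j+1}-\varphi_j*a_j=\varphi_{j+1}*(a_{j+1}-A_ja_j). \tag{4}
$$
We therefore look for approximations $a_j\ge0$ of $w$ with $a_{j+1}\ge A_ja_j$. We first arrange the second inequality and then the first.

Define
$$
q_j=w-\tfrac43(A_jw-w),\qquad M_j(x)=\max_{Q(x,8h_j)}w,\qquad e_j(x)=\min_{p}\max_{Q(x,8h_j)}|w-p|,
$$
where $p$ runs over the polynomials of degree at most two. Such polynomials satisfy $A_jp=p+h_j^2\Delta p/6$. Consequently, the expression $q_{j+1}-A_jq_j$ vanishes when $w$ is replaced by $p$. Its value at $x'$ is bounded in modulus by $\frac{22}3\max_{Q(x',2h_j)}|w|$, so that
$$
|q_{j+1}-A_jq_j|(x')\le8e_j(x)\qquad\text{if }x'\in Q(x,h_j). \tag{5}
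$$

We subtract a margin that covers all later errors:
$$
\varepsilon_j(x)=8\sum_{i\ge j}\ \max_{Q(x,8h_j)}e_i,\qquad b_j=q_j-\varepsilon_j .
$$
By Hölder continuity, $\varepsilon_j$ is continuous and $b_j\to w$ uniformly. The definition implies
$$
\varepsilon_j(x)\ge8e_j(x)+\varepsilon_i(x')\qquad\text{if }i>j\text{ and }x'\in Q(x,4h_j). \tag{6}
$$

**Lemma 2.** *We have $0\le b_{j+1}-A_jb_j\le2A_j\varepsilon_j$ and*
$$
\sum_jh_j^{-2s}\|\varepsilon_j\|^2+\|M_0\|^2\le c\|w\|_s^2 .
$$

*Proof:* We insert (5) in (6) with $i=j+1$ and average over $x\in Q(x',h_j)$. This gives
$$
A_j\varepsilon_j\ge|q_{j+1}-A_jq_j|+\varepsilon_{j+1},
$$
which proves the first assertion.

Let $w=\sum_{l\ge0}w_l$ be a Littlewood–Paley decomposition, so that $\sum_l4^{ls}\|w_l\|^2\le c\|w\|_s^2$. The margin $\varepsilon_j$ depends sublinearly on $w$. For the function $w_l$, the error $e_i$ is bounded both by the local maximum of $|w_l|$ and by $ch_i^3$ times that of $|D^3w_l|$. We use the first bound for $i<l$ and the second for $i\ge l$. All cubes that enter $\varepsilon_j(x)$ lie in $Q(x,16h_j)$. Thus Lemma 1(ii) yields
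$$
h_j^{-s}\|\varepsilon_j\|\le c\sum_{l\le j}2^{-(3-s)(j-l)}\,2^{ls}\|w_l\|+c\sum_{l>j}(1+l-j)\,2^{-(s-N/2)(l-j)}\,2^{ls}\|w_l\| .
$$
Since $N/2<s<3$, Young's inequality for sequences applies. Finally, $\|M_0\|\le c\sum_l2^{lN/2}\|w_l\|\le c\|w\|_s$. $\square$

Next, we discard $b_j$ near the points where it is negative. Let
$$
S_j=\{x:\ b_j\ge0\text{ on }Q(x,4h_j)\},\qquad D_j=\mathbb R^N\setminus S_j,\qquad a_j=b_j\mathbf 1_{S_j}\ge0 .
$$
From $b_{j+1}\ge A_jb_j$ and $h_j+4h_{j+1}+h_j=4h_j$, we obtain
$$
x\in S_j\quad\Longrightarrow\quad Q(x,h_j)\subset S_{j+1}. \tag{7}
$$

The following lemma controls the discarded part. This is where $s<5/2$ is needed. As in Glaeser's inequality [6], nonnegativity forces the gradient to be small where the function is small. If the Hessian is large, this can only happen in a thin slab.

**Lemma 3.** *The numbers $U_j=h_j^{-2s}\int_{D_j}M_j^2\,dx$ satisfy $\sum_jU_j\le c\|w\|_s^2$.*

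*Proof:* Let $m\ge1$ and $h=h_{j+m}$. Up to (10), the constants are independent of $j$ and $m$.

Fix $x$, put $\varepsilon=\varepsilon_j(x)$, and let $p$ attain the minimum in $e_j(x)$. On $Q(x,8h_j)$, we have $|w-p|\le\varepsilon$, $p\ge-\varepsilon$ and $|p|\le2M_j(x)$. Hence $H:=\max_{k,l}|\partial_k\partial_lp|$ satisfies
$$
h_j^2H\le cM_j(x). \tag{8}
$$

Let $x'\in D_{j+m}\cap Q(x,h_j)$. There is a point $x''\in Q(x',4h)$ with
$$
q_{j+m}(x'')<\varepsilon_{j+m}(x'')\le\varepsilon,
$$
where we have used (6). Replacing $w$ by $p$ in $q_{j+m}$, we find $p(x'')\le c(\varepsilon+h^2H)$. We also have $p\ge-\varepsilon$ at the points obtained by shifting $x''$ by $\pm h$ in a coordinate direction. Taylor's formula therefore gives $h|\nabla p(x'')|\le c(\varepsilon+h^2H)$. Since $Q(x',8h)\subset Q(x,8h_j)$, it follows that
$$
M_{j+m}(x')+h|\nabla p(x')|\le c(\varepsilon+h^2H). \tag{9}
$$

If $h^2H\le\varepsilon$, then $M_{j+m}(x')\le c\varepsilon$. Otherwise, choose $k,l$ with $|\partial_k\partial_lp|=H$. By (9), we have $|\partial_kp(x')|\le chH$. With the other coordinates fixed, this confines $x'_l$ to an interval of length $ch$. Thus $D_{j+m}$ occupies at most the fraction $c2^{-m}$ of $Q(x,h_j)$. On this part, (8) and (9) give $M_{j+m}\le c4^{-m}M_j(x)$. In both cases,
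$$
A_j\big(\mathbf 1_{D_{j+m}}M_{j+m}^2\big)(x)\le c\,\varepsilon_j(x)^2+c\,2^{-5m}M_j(x)^2 .
$$

By (7), the left-hand side vanishes on $S_j$. Integration over $D_j$ therefore yields
$$
U_{j+m}\le c\,2^{(2s-5)m}\,U_j+c\,2^{2sm}h_j^{-2s}\|\varepsilon_j\|^2. \tag{10}
$$
We now fix $m$ such that $c2^{(2s-5)m}\le1/2$. For $j<m$, we have $U_j\le c\|M_0\|^2$. Summation of (10) and Lemma 2 complete the proof. $\square$

**Theorem 1.** *Under assumption (1), every nonnegative $w\in H^s(\mathbb R^N)$ equals $Bv$ for some $v\ge0$ with $\|v\|\le c\|w\|_s$.*

*Proof:* Set $g_0=a_0$, $g_{j+1}=a_{j+1}-A_ja_j$, and $v_j=h_j^{-s}g_j$.

*(i) Nonnegativity.* If $Q(x,h_j)$ does not meet $S_j$, then $g_{j+1}(x)=a_{j+1}(x)\ge0$. Otherwise, $x\in S_{j+1}$ by (7), and $b_j\ge0$ on $Q(x,h_j)$. Hence
$$
A_ja_j(x)\le A_jb_j(x)\le b_{j+1}(x)=a_{j+1}(x).
$$

*(ii) Norm estimate.* By (7), $g_{j+1}$ vanishes on $D_{j+1}$. On $S_{j+1}$, Lemma 2 and $b_j\le q_j\le3M_j$ give
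$$
g_{j+1}=b_{j+1}-A_jb_j+A_j(b_j\mathbf 1_{D_j})\le2A_j\varepsilon_j+3A_j(M_j\mathbf 1_{D_j}).
$$
Moreover, $g_0\le3M_0$. Since $A_j$ is a contraction in $L^2$, Lemmas 2 and 3 show that $\|v\|\le c\|w\|_s$.

*(iii) Identification of the sum.* By (4), the partial sums of $Bv$ are $\varphi_j*a_j$. Each point of $D_j$ is within distance $4h_j$ of a point where $b_j<0$. Since $b_j\to w$ uniformly and $w$ is uniformly continuous, $w\mathbf 1_{D_j}$ tends to zero uniformly. Therefore $a_j$ and $\varphi_j*a_j$ converge uniformly to $w$. $\square$

It remains to prove openness and to treat boundaries.

**Theorem 2.** *The cone $W_+$ has an exact conversion in each of the following cases:*

*(a) $W=H^s(\mathcal M)$, where (1) holds and $\mathcal M$ is $\mathbb R^N$ or a compact smooth $N$-dimensional manifold without boundary;*

*(b) $W=Y$, where $\Omega$ is regular and $N\le3$.*

*For $\mathcal M=\mathbb R^N$, it is given by (3).*

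*Proof:* *(i) A support property of (3).* Let $v\ge0$, and let $E$ be the zero set of $Bv$. Since $\varphi_j$ is positive in the interior of its support, $v_j$ vanishes a.e. where $\operatorname{dist}(\cdot,E)<2h_j$.

The set where this distance equals $2h_j$ has measure zero. Indeed, each of its points lies on the boundary of an open cube on which the distance is smaller, so the set has no density points.

Now retain only the $v_j$ with $j\le n$, restrict them to $Q(0,n)\cap\{\operatorname{dist}(\cdot,E)\ge2h_j+1/n\}$, and let $n\to\infty$. We obtain:

(S) Every $v\ge0$ is an $L^2$-limit of elements $v'$ with $0\le v'\le v$ for which $Bv'$ has compact support in $\{Bv>0\}$.

*(ii) Charts.* In case (b), division by a smooth positive function satisfying the boundary condition reduces the assertion to $\beta=0$. Such a function is $e^{\beta\delta}$, where $\delta$ is smooth with $\partial_\nu\delta=-1$. Near $\Gamma$, we use normal coordinates, or Cartesian coordinates if $\Omega$ is a product of intervals. In these charts, the elements of $Y$ are the restrictions of $H^2$-functions that are even in the normal coordinates.

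For $\bar\Omega$ or a compact manifold, choose finitely many charts with closed coordinate cubes $Q_i$ centered at the origin, whose interiors provide a cover. Let $\{\theta_i\}$ be a subordinate partition of unity, consisting of cut-off functions in case (b). For a function $g$ supported in $Q_i$, let $R_ig\in W$ be obtained by taking the even part in the normal coordinates, if there are any, pulling back, and extending by zero. Put
$$
Z_i=\{(x,j):Q(x,2h_j)\subset Q_i\},\qquad B_Wv=\sum_iR_iBv^i,\quad v^i\in L^2(Z_i).
$$
This operator is bounded, preserves nonnegativity, and inherits (S).

If $w\in W_+$, then $\theta_iw=R_ig_i$ with $g_i\ge0$ supported in $Q_i$ and $\|g_i\|_s\le c\|w\|_W$. By step (i), the preimage of $g_i$ from Theorem 1 vanishes a.e. outside $Z_i$. Thus $B_W$ is a conversion with property (a) of Definition 1. On $\mathbb R^N$, we set $B_W=B$.

*(iii) Openness.* Let $w_n\to w=B_Wv$ in $W_+$, where $v\ge0$. Take $v'$ from (S) and $0<t<1$. Since $w_n\to w$ uniformly, we have $w_n-tB_Wv'\ge0$ for large $n$. By property (a), this function has a preimage $r_n\ge0$ with $\|r_n\|\le c\|w_n-tB_Wv'\|_W$. Then $tv'+r_n$ is a nonnegative preimage of $w_n$, and
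$$
\limsup_{n\to\infty}\|tv'+r_n-v\|\le c\,\|v-tv'\| .
$$
The right-hand side can be made arbitrarily small. Hence the $w_n$ have nonnegative preimages converging to $v$. $\square$

By duality, Theorem 1 gives a one-sided Littlewood–Paley inequality. It measures the violation of a sign condition on a distribution by pointwise positive parts.

**Corollary 1.** *Under assumption (1), the quantities*
$$
\sup\{\langle\mu,w\rangle:\ w\ge0,\ \|w\|_s\le1\}\qquad\text{and}\qquad\Big(\sum_j4^{-js}\|(\varphi_j*\mu)_+\|^2\Big)^{1/2}
$$
*are equivalent, uniformly for $\mu\in H^{-s}(\mathbb R^N)$.*

*Proof:* The second quantity equals $\|(B^*\mu)_+\|=\sup\{\langle\mu,Bv\rangle:v\ge0,\ \|v\|\le1\}$. Now apply Lemma 1(i) and Theorem 1. $\square$

## 4 Nonexistence of a conversion

We now show that no operator can replace (3) outside the range (1). No structure of the operator and no bound on the preimages is assumed.

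**Theorem 3.** *Let $0<s\le N/2$ or $s\ge5/2$, and let $B:L^2(Z)\to H^s(\mathbb T^N)$ be a bounded linear operator that preserves nonnegativity. Then every nonempty open set $O\subset\mathbb T^N$ contains the support of a bounded nonnegative $w\in H^s(\mathbb T^N)$ with $w\notin B(L^2(Z)_+)$.*

*Proof:* Assume that the assertion fails for some $O$. We cover $\mathbb T^N$ by finitely many translates of $O$ and add the corresponding translates of $B$, acting on disjoint copies of $Z$. By a partition of unity, we may thus assume $O=\mathbb T^N$.

Fix a smooth function $0\le\psi_0\le1$ with compact support in $(-\frac12,\frac12)^N$ and $\psi_0=1$ on $Q(0,\frac14)$.

**Case $s\le N/2$.** We test $B$ with functions that vanish on many small random holes. Their scaling is that of Cioranescu and Murat [5].

*(i) A single hole.* Let $\rho_0$ be a smooth probability density supported in $Q(0,\frac14)$. For a large integer $L$, put $\rho=4^{LN}\rho_0(4^L\cdot)$ and
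$$
\begin{array}{lll}
\psi=\psi_0(4^L\cdot),&\gamma=4^{-(N-2s)L}&\text{if }s<N/2,\\[1mm]
\psi=L^{-1}\sum_{l=L+1}^{2L}\psi_0(2^l\cdot),\quad&\gamma=L^{-1}&\text{if }s=N/2 .
\end{array}
$$
Then $0\le\psi\le1$, and $\psi=1$ on a neighborhood of the origin that contains $\operatorname{supp}\rho$. As $L\to\infty$, we have $\gamma\to0$. Lemma 1(iii) and the rapid decay of $\hat\rho_0$ give
$$
\|\psi\|_s^2\le c\gamma,\qquad\|\rho\|_{-s}^2\le\frac c\gamma,\qquad\int\psi\,dx=o(\gamma),\qquad\|\psi\|_1^2=o(\gamma)\ \text{ if }s>1. \tag{11}
$$

*(ii) A bound on the preimages.* The set $\mathcal C=\{w\in H^s:0\le w\le1\}$ is complete. It is covered by the sets $B(\{v\ge0:\|v\|\le n\})$, which are weakly compact and hence closed. By Baire's theorem, one of them contains a relative neighborhood of some $w_0\in\mathcal C$. After mollification and multiplication by $1-\psi$ with $L$ large, we may assume that $w_0$ vanishes near the origin.

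Choose a smooth $\chi\ge0$ with $\chi w_0=0$ and $\chi=1$ on a neighborhood $O'$ of the origin. If $w\in\mathcal C$ is supported in $O'$ and $\|w\|_s$ is small, then $w=\chi(w_0+w)=\chi Bv$ with $v\ge0$ and $\|v\|\le n$. We replace $B$ by $\chi B$ and repeat the translation argument. By homogeneity, every bounded $w\in H^s_+$ now has a preimage $v\ge0$ with
$$
\|v\|\le c\,(\|w\|_s+\|w\|_{L^\infty}). \tag{12}
$$

*(iii) Random holes.* Fix $\Lambda>1$. For $0\le n\le\Lambda/\gamma$, let $x_1,\dots,x_n$ be independent and uniformly distributed in $\mathbb T^N$, and set
$$
w=\prod_{i=1}^n\big(1-\psi(\cdot-x_i)\big).
$$
The correlation function $\mathbb E[w(x)w(x+\cdot)]$ is the $n$-th power of the autocorrelation of $1-\psi$. Hence $\omega\mapsto\mathbb E|\hat w(\omega)|^2$ is the $n$-fold convolution of $|\widehat{1-\psi}|^2$.

The latter is a symmetric measure on $\mathbb Z^N$ of mass at most one. We add the missing mass at zero and let $X_1,\dots,X_n$ be independent with the resulting law. Then
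$$
\mathbb E\|w\|_s^2\le c+c\,\mathbb E|X_1+\dots+X_n|^{2s},\qquad \mathbb E|X_1|^{2\sigma}\le c\|\psi\|_\sigma^2\quad(\sigma>0).
$$
For $s\le1$, symmetry and concavity bound the moment of the sum by $n\mathbb E|X_1|^{2s}$. For $s>1$, Rosenthal's inequality [13] bounds it by $c\,n\mathbb E|X_1|^{2s}+c\,(n\mathbb E|X_1|^2)^s$. If $L$ is large enough in terms of $\Lambda$, then (11) implies
$$
\mathbb E\|w\|_s^2\le c\,(1+n\gamma),\qquad\mathbb E\int w\,dx=\Big(1-\int\psi\,dx\Big)^n\ge\frac12, \tag{13}
$$
with $c$ independent of $\Lambda$.

*(iv) The contradiction.* The functions $m=B^*1$ and $g(x,\cdot)=B^*\rho(\cdot-x)$ are nonnegative. We take $g$ jointly measurable, so that $m(z)=\int g(x,z)\,dx$ for almost all $z\in Z$. Let $\tau(z)$ be the Lebesgue measure of $\{x:g(x,z)>0\}$. Then $m(z)^2\le\tau(z)\int g(x,z)^2dx$. Thus $m=0$ a.e. where $\tau=0$, and
$$
\int_{\{\tau>0\}}\frac{m^2}{\tau}\,dz\le c\,\|\rho\|_{-s}^2\le\frac c\gamma . \tag{14}
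$$

Write $w=Bv$ as in (12). Since $w$ vanishes on the support of each $\rho(\cdot-x_i)$, the function $v$ vanishes a.e. where one of the $g(x_i,\cdot)$ is positive. Consequently,
$$
\int w\,dx=\int vm\,dz\le c\,(\|w\|_s+1)\Big(\int m^2\prod_{i=1}^n\mathbf 1_{\{g(x_i,z)=0\}}\,dz\Big)^{1/2}.
$$
We take expectations and use the Cauchy–Schwarz inequality and (13). This gives
$$
\frac1{1+n\gamma}\le c\int m^2(1-\tau)^n\,dz .
$$
Summation over $0\le n\le\Lambda/\gamma$, together with (14), yields $\gamma^{-1}\log(1+\Lambda)\le c\gamma^{-1}$. Since $c$ is independent of $\Lambda$, this is a contradiction.

**Case $s\ge5/2$.** Composing $B$ with integration over $N-1$ variables, we may assume $N=1$. All $H^s$-functions are then bounded.

*(i) The kernel of $B$.* Let $\{\eta_\omega\}$ be the real trigonometric orthonormal basis. Since $\|B^*\eta_\omega\|\le c\langle\omega\rangle^{-s}$, the function
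$$
k_z=\sum_\omega(B^*\eta_\omega)(z)\,\eta_\omega
$$
belongs to $H^1(\mathbb T)$ for almost all $z$. For each $x$, we have $k_z(x)=(B^*\delta_x)(z)$ a.e. in $Z$. Hence $(Bv)(x)=\int v(z)k_z(x)\,dz$, and $k_z\ge0$ for almost all $z$. Define
$$
I_j(x)=h_j^{-4}\int_{\{z:\,k_z(x)=0\}}k_z(x+h_j)^2\,dz .
$$
Let $w\in H^s_+$ with $w(0)=0$, and write $w(\cdot-x)=Bv_x$ with $v_x\ge0$. Then $v_x$ vanishes a.e. where $k_z(x)>0$, so that
$$
h_j^{-4}\,w(h_j)^2\le\|v_x\|^2\,I_j(x). \tag{15}
$$

*(ii) An upper bound.* Fix $n$ and $z$. Split $k=k_z$ into the part $k^{\rm lo}$ with frequencies up to $2^n$ and the remainder $k^{\rm hi}$, and put $r=|(k^{\rm lo})''|+2^n|(k^{\rm hi})'|$.

For $t\ge2^{-n}$, the function $k$ differs on $T=[x-t,x+t]$ from an affine function by at most $t\int_Tr$. Suppose that $k(x)=0$. Taking symmetric second differences at $x$ and using $k\ge0$, we obtain
$$
k\le4t\int_Tr\le8t^2\,r^*\quad\text{on }T,
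$$
where $r^*$ is the uncentered Hardy–Littlewood maximal function of $r$.

For a given point $x'$, we apply this with the smallest $t=h_j$, $1\le j\le n$, for which $k(x'-t)=0$, if there is one. Summing a geometric series gives
$$
\sum_{j=1}^nh_j^{-4}\,k(x')^2\,\mathbf 1_{\{k(x'-h_j)=0\}}\le c\,r^*(x')^2 .
$$
We integrate over $x'$ and $z$. By the maximal inequality in $L^2$,
$$
\sum_{j=1}^n\int I_j\,dx\le c\sum_\omega\langle\omega\rangle^{2-2s}\min\{\langle\omega\rangle,2^n\}^2\le\begin{cases}c&\text{if }s>5/2,\\ c\,n&\text{if }s=5/2.\end{cases} \tag{16}
$$

*(iii) The contradiction.* For $s>5/2$, take $w(x)=\sin^2\pi x$. Then (15) shows that $\sum_jI_j(x)=\infty$ for every $x$, contrary to (16).

For $s=5/2$, take $w(x)=\sum_{l\ge1}l^{-1}x^2\psi_0(2^lx)$. This function belongs to $H^{5/2}$ by Lemma 1(iii), and $w(t)/t^2\to\infty$ as $t\to0$. By (15), $I_j(x)\to\infty$ for every $x$. Fatou's lemma, applied to $n^{-1}\sum_{j\le n}I_j$, contradicts (16). $\square$

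Together with Section 3, this gives the classification announced in the introduction.

**Theorem 4.** *Let $s>0$, and let $\mathcal M$ be $\mathbb R^N$ or a compact smooth manifold of dimension $N\ge1$ without boundary. Then $H^s(\mathcal M)_+$ has a conversion if and only if $N/2<s<5/2$. In that case, it has an exact conversion.*

*Proof:* Sufficiency is Theorem 2. Conversely, let $B$ be a conversion. Take a smooth $\chi\ge0$ that is supported in a small chart and equals one on an open set $O$. After transfer to $\mathbb T^N$, the operator $\chi B$ preserves nonnegativity and attains every nonnegative $H^s$-function supported in $O$ from a nonnegative argument. Theorem 3 now forces (1). $\square$

## 5 Conversion of the control problem – regular multipliers

Let $N\le3$ and $\bar y\in K$. The active sets $E_a=\{\bar y=y_a\}$ and $E_b=\{\bar y=y_b\}$ are compact and disjoint. We assume:

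**(A)** The domain $\Omega$ is regular, or $E_a\cup E_b\subset\Omega$. Moreover, some $y_0\in Y$ coincides with $y_a$ near $E_a$ and with $y_b$ near $E_b$.

For interior active sets, the second requirement only means that the bounds are of class $H^2$ near these sets.

**Theorem 5.** *Let $N\le3$, and let $\bar y\in K$ satisfy* (A). *Then there are a box $V_{ad}=\{v\in L^2(Z):v\ge v_a\}$, with $v_a$ taking the values $0$ and $-\infty$, a continuous affine map $\Phi:L^2(Z)\to Y$, and a neighborhood $\mathcal U=\{y\in Y:\|y-\bar y\|_{L^\infty}<\varepsilon\}$ such that*
$$
\Phi(V_{ad})\cap\mathcal U=K\cap\mathcal U. \tag{17}
$$
*The map $\Phi:V_{ad}\cap\Phi^{-1}(\mathcal U)\to K\cap\mathcal U$ is open.*

*Proof:* Let $W=Y$ if $\Omega$ is regular, and $W=H^2(\mathbb R^N)$ otherwise. Interiors of sets are taken relative to $\bar\Omega$.

*(i) Definition of $\Phi$.* Choose cut-off functions $\chi_a,\chi_b$ with disjoint supports, on which $y_0=y_a$ and $y_0=y_b$, respectively. We require that they equal one on open sets $O_a\supset E_a$ and $O_b\supset E_b$. Let $\chi_0$ be a cut-off function with zero set $C_a\cup C_b$, where $C_a\subset O_a$ and $C_b\subset O_b$ are compact neighborhoods of the active sets. If $\Omega$ is not regular, we take $\chi_a=\chi_b=0$ and $\chi_0=1$ near $\Gamma$. Define
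$$
\Psi(w_a,w_b,z)=y_0+\chi_aw_a-\chi_bw_b+\chi_0z,\qquad(w_a,w_b,z)\in W\times W\times Y .
$$
With the exact conversion $B_W$ from Theorem 2, we set
$$
\Phi(v^a,v^b,v^0)=\Psi\big(B_Wv^a,B_Wv^b,(-\Delta+\alpha)^{-1}v^0\big),
$$
where $v^a,v^b\ge0$ and $v^0\in L^2(\Omega)$ is free. By exactness, it suffices to prove both assertions for $\Psi$ on $W_+\times W_+\times Y$.

Choose $\varepsilon>0$ such that $\bar y-y_a\ge\varepsilon$ outside $\operatorname{int}C_a$ and $y_b-\bar y\ge\varepsilon$ outside $\operatorname{int}C_b$.

*(ii) Proof of (17).* Let $y=\Psi(w_a,w_b,z)\in\mathcal U$ with $w_a,w_b\ge0$. Then $y-y_a=w_a\ge0$ on $C_a$, and $y>y_a$ outside $\operatorname{int}C_a$. The upper bound is treated in the same way, so $y\in K$.

Conversely, any $y\in K$ is attained by
$$
w_a=\chi_a(y-y_0),\qquad w_b=\chi_b(y_0-y),\qquad z=\frac{1-\chi_a^2-\chi_b^2}{\chi_0}\,(y-y_0).
$$
Here the numerator vanishes near the zero set of $\chi_0$, where we set $z=0$.

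*(iii) Openness.* Let $y_n\to y=\Psi(w_a,w_b,z)$ in $K\cap\mathcal U$. On $C_a\setminus\operatorname{int}C_a$, we have $w_a=y-y_a>0$, and similarly for $w_b$. Hence the open sets
$$
O_a\cap(\operatorname{int}C_a\cup\{w_a>0\}),\qquad O_b\cap(\operatorname{int}C_b\cup\{w_b>0\}),\qquad\{\chi_0>0\}
$$
cover $\bar\Omega$. Let $\theta_a,\theta_b,\theta_0$ be a subordinate partition of unity by cut-off functions. Then
$$
y_n=\Psi\Big(w_a+\theta_a(y_n-y),\ w_b-\theta_b(y_n-y),\ z+\frac{\theta_0}{\chi_0}(y_n-y)\Big),
$$
and the arguments converge to $(w_a,w_b,z)$.

On $C_a$, the first argument is a convex combination of $y-y_a$ and $y_n-y_a$. On the compact set $\operatorname{supp}\theta_a\setminus\operatorname{int}C_a$, the function $w_a$ is bounded away from zero, while $y_n\to y$ uniformly. Thus the first argument is nonnegative for large $n$. The same holds for the second. $\square$

With the $C^2$-functional $F=f\circ\Phi$, we arrive at the box-constrained problem

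$$
(\mathrm{PV})\qquad\text{minimize }F(v)\quad\text{subject to }v\ge v_a\ \text{ a.e. in }Z.
$$

**Theorem 6.** *In the situation of Theorem 5, let $v\in V_{ad}$ and $y=\Phi(v)\in\mathcal U$.*

*(i) The state $y$ is locally optimal for* (P) *if and only if $v$ is locally optimal for* (PV).

*(ii) The first-order condition*
$$
f'(y)(\tilde y-y)\ge0\qquad\text{for all }\tilde y\in K \tag{18}
$$
*holds if and only if the regular multiplier $\xi=\nabla F(v)\in L^2(Z)$ satisfies*
$$
v=\max\{v_a,\ v-\xi\}\qquad\text{a.e. in }Z. \tag{19}
$$

*Proof:* Assertion (i) follows from (17) and from the continuity and openness of $\Phi$.

Equation (19) is equivalent to $F'(v)(\tilde v-v)\ge0$ for all $\tilde v\in V_{ad}$. If $\tilde v\in V_{ad}$, then $\Phi(v+t(\tilde v-v))\in K$ for small $t>0$. If $\tilde y\in K$, then $y+t(\tilde y-y)\in\Phi(V_{ad})$ for small $t>0$. Since $\Phi$ is affine, the two variational inequalities are equivalent. $\square$

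If $f'(\bar y)=\mu_a-\mu_b$ with the usual measures supported on $E_a$ and $E_b$, then the multiplier at a preimage of $\bar y$ is $\xi=(B_W^*\mu_a,B_W^*\mu_b,0)$. For $W=H^2(\mathbb R^N)$, its components are $4^{-j}\varphi_j*\mu_a$ and $4^{-j}\varphi_j*\mu_b$. Their square integrability is elementary. The substance of Theorem 6 is that the pointwise equation (19) loses no stationary point in $\mathcal U$ and creates no new one.

*Remark 2.* Let $N\le3$, let $\Omega$ be regular and $y_a\in Y$, and omit the upper bound. Then Theorems 5 and 6 hold globally, with $\Phi(v)=y_a+B_Yv$, $v\ge0$, and $\mathcal U=Y$.

If in addition $d$ is affine, then $F$ is a convex quadratic functional that attains its minimum on $L^2(Z)_+$. The accelerated projected gradient method in Hilbert space [3] therefore gives $F(v^k)-\min F=O(k^{-2})$. By strong convexity in $u$, the control error is $O(k^{-1})$ in $L^2(\Omega)$. All iterates satisfy the state constraint, and the only projection needed is $v\mapsto\max\{v,0\}$.

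The restriction on the dimension cannot be removed. The next theorem also excludes local diffeomorphisms, which is the type of substitution used in [10].

**Theorem 7.** *Let $N\ge4$, and let $\bar y\in K$ coincide with one of the bounds a.e. on an open ball in $\Omega$. Let $V_{ad}\subset L^2(Z)$ be any box.*

*(i) No continuous affine map $\Phi:L^2(Z)\to Y$ satisfies (17) for a neighborhood $\mathcal U$ of $\bar y$ in $Y$.*

*(ii) There is no map $\Phi$, Fréchet differentiable at a point $\bar v\in V_{ad}$ with $\Phi(\bar v)=\bar y$, that maps a neighborhood of $\bar v$ in $V_{ad}$ into $K$ and attains every $y\in K$ near $\bar y$ at some $v\in V_{ad}$ with $\|v-\bar v\|\le c\|y-\bar y\|_Y$.*

*Proof:* Let $\bar y=y_a$ on a small ball $O_1$; the upper bound is treated by a change of sign. Assume that $\Phi$ exists. In case (i), choose $\bar v\in V_{ad}$ with $\Phi(\bar v)=\bar y$.

The closure $\mathcal T$ of the cone generated by $V_{ad}-\bar v$ is the image of $L^2(Z)_+\times L^2(Z)_+$ under
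$$
R(r_1,r_2)=\mathbf 1_{\{\bar v<v_b\}}r_1-\mathbf 1_{\{\bar v>v_a\}}r_2 .
$$
Feasibility implies that $\Phi'(\bar v)r\ge0$ on $O_1$ for all $r\in\mathcal T$. Let $\chi\ge0$ be smooth, with compact support in $O_1$ and $\chi=1$ on a smaller ball $O$. By interior regularity, $\chi\Phi'(\bar v)R$ is bounded with values in $H^2(\mathbb T^N)$. It also preserves nonnegativity.

Let $w\in H^2$ be bounded, nonnegative and supported in $O$. For small $t>0$, we have $\bar y+tw=\Phi(v_t)$ with $v_t\in V_{ad}$. In case (i), the element $r=(v_t-\bar v)/t\in\mathcal T$ satisfies $\Phi'(\bar v)r=w$. In case (ii), these quotients can be chosen bounded, and a weak accumulation point as $t\downarrow0$ has the same property. This contradicts Theorem 3 with $s=2\le N/2$. $\square$

## 6 Examples

**The test problems of [10].** There, $\Omega=(0,1)^2$, $\alpha=1$, $\beta=0$, the bounds are $\pm1$, and $d(y)=y^3$ or $d(y)=e^{5y}$. The pure state constraint was approximated with $\lambda=0.5\cdot10^{-5}$. Since constants belong to $Y$, assumption (A) holds at every feasible state. Theorems 5 and 6 therefore apply to both problems with $\lambda=0$, even if the active set contains corners of the square.

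**Other control spaces.** Consider the linear state equation in a smooth domain with $N\ge2$, and a single bound belonging to the state space.

| Control | Constrained quantity | A conversion exists |
|---|---|---|
| distributed, in $L^2(\Omega)$ | state, of class $H^2$ | if and only if $N\le3$ |
| Robin or Neumann, in $L^2(\Gamma)$ | trace, in $H^1(\Gamma)$ | if and only if $N=2$ |
| distributed, in $H^1(\Omega)^*$ | state, in $H^1(\Omega)$ | for no $N\ge2$ |
| distributed, in $H^1(\Omega)$ | state, of class $H^3$ | for no $N\ge2$ |

In the first row, existence is Theorem 2. In the second, the control-to-trace map is an isomorphism from $L^2(\Gamma)$ onto $H^1(\Gamma)$, so Theorem 4 applies in dimension $N-1$. The remaining negative statements follow from Theorem 3 with $s=2$, $1$ and $3$, after multiplication by an interior cut-off function. The third row concerns the constraint set of the classical obstacle problem.
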